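\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\PO}{P_{\mathcal O}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\title{An Extrapolated Pairwise Hotelling Method and a Matching Lower Bound for Testing High-Dimensional Mean Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The pairwise Hotelling test of Hu, Tong and Genton has been justified when the dimension $p$ is polynomial in the sample size $n$ and the sample variances have bounded inverse moments. We determine what any test can achieve when inverse moments are not assumed. The covariates are weakly dependent, with unknown scales, a well-conditioned correlation matrix, small standardized means and bounded standardized $q$th moments, $q\ge4$, and a sparse family of pairs is given. For every limit $\gamma\in[0,\infty]$ of $(\log p)/n$, we find the minimax separation up to a factor $e^{o(n)}$. Its exponent is the value of a polynomial extrapolation problem, of the kind met in estimating unseen species. Below a critical value of $\gamma$, a new test with signed weights attains the pairwise Hotelling power function. Above it, no test has nontrivial worst-case power at the same signal strength, even for independent covariates. For kurtosis at most 3, the original statistic can be undefined with high probability at $p=1.51^n$, the new test attains the power function at $p=3^n$, no test does so at $p=3.4^n$, and for $p\ge36^n$ the separation is $p(2-\sqrt3)^{3n/4+o(n)}$. The same results hold for two samples with a common covariance matrix.
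\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})$. After subtracting the hypothesized mean, the one-sample problem is to test
\begin{equation}\label{H}
H_0:\mu=0\qquad\text{versus}\qquad H_1:\mu\ne0 .
\end{equation}
Hotelling's $T^2$ statistic does not exist when $p\ge n$, and its substitutes come with restrictions on $p$. The literature on these restrictions falls into three categories.

\begin{enumerate}
\item[(1)] The \emph{unscaled tests} of Bai and Saranadasa (1996) and Chen and Qin (2010) estimate $\|\mu\|^2$. The latter needs no explicit relation between $p$ and $n$. However, these tests depend on the units of the covariates, and they miss signals in covariates of small variance.

\item[(2)] The \emph{scale-invariant tests} divide by estimated variances; see Srivastava and Du (2008), Park and Ayyala (2013) and Feng et al.\ (2015). Hu, Tong and Genton (2020) also use the correlations. They select a set $A_1$ of strongly correlated pairs and a set $A_2$ of remaining covariates, and add the corresponding bivariate and univariate leave-two-out statistics. Their pairwise Hotelling's test (PHT) has the power function
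\begin{equation}\label{power}
\Phi\Big(-z_\alpha+\frac{n\mu^T\PO\mu}{\sqrt{2\tr(\Lambda^2)}}\Big),\qquad \Lambda=\Sigma^{1/2}\PO\Sigma^{1/2},
\end{equation}
with $\PO$ as in Section 2. They assume $4m_0+2$ moments, $m_0\ge4$, and bounded inverse moments of order eight for the sample variances and the $2\times2$ sample covariance matrices. They then allow $p=o(n^{m_0-1})$ for the limit theorem and $p=o(n^3)$ for the variance estimator.

\item[(3)] \emph{Impossibility results} go back to Bahadur and Savage (1956). Hammouda, Minsker and Ndaoud (2026) use a large atom at zero to show that a univariate mean cannot be tested under two moments when the variance is entirely unknown. Kock and Preinerstorfer (2023) show that, under $q$ moments, the Gaussian calibration of a maximum statistic fails beyond $p\approx n^{q/2-1}$. We know of no lower bound in the literature that limits $p$ for all tests aiming at (\ref{power}).
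\end{enumerate}

Inverse moment conditions exclude every distribution with an atom, such as genotypes and counts. We therefore ask how far (\ref{power}) extends under the moment bound $E|X^{(j)}-\mu_j|^q\le K\sigma_{jj}^{q/2}$ on the covariates $X^{(j)}$, without inverse moments, and what can be detected once it fails. We keep the other structural conditions of Hu et al.\ (2020) in the form (D1)--(D5) below.

The difficulty is that a covariate can put most of its mass on a scale far below its standard deviation. Among very many covariates, some show only this small scale in the sample, and on that scale their means need not vanish. The natural remedy is to truncate such covariates or give them zero weight. We show that one can go exponentially further with \emph{negative} weights. The covariates that reveal a few large observations can be used to predict, and cancel, the contribution of those that reveal none.

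Our main result is that this extrapolation is optimal. If $(\log p)/n\to\gamma$, the smallest detectable value of $n\mu^T\PO\mu$, over all tests, is
\begin{equation}\label{rate}
e^{o(n)}\big\{\sqrt p+p\,e^{-(1-1/q)\,n\,\omega(\gamma)}\big\},
\end{equation}
where $\omega$ is the value of an extremal problem for polynomials in one variable. Moreover, (\ref{power}) is attainable when the first term has the larger exponent, and unattainable when the second does.

Signed extrapolation comes from the unseen species problem (Good and Toulmin, 1956). Our extremal problem is a binomial version of the support size problem of Wu and Yang (2019), from whom we take the use of Chebyshev polynomials. Obtaining priors by convex duality, and bounding the value by complex analysis, follow Polyanskiy and Wu (2019). What is new is the reduction of the nonparametric problem (\ref{H}) to this extremal problem, in both directions and with the same exponent.

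Section 2 gives the test and the bounds for one sample, and Section 3 treats two samples. Section 4 evaluates the results for kurtosis at most 3, and Section 5 lists what remains open. All proofs are in the Appendices.

\section{One-Sample Test}

Let $\cA$ be a given family of subsets of $\{1,\dots,p\}$ of size one or two. For PHT, it consists of the pairs in $A_1$ and the singletons in $A_2$; screening is discussed after Theorem \ref{upper}. For $J\in\cA$, let $x_J$ and $\Sigma_J$ be the corresponding subvector and submatrix. Define the symmetric matrix $\PO$ and the signal strength $\Delta$ by
\[
x^T\PO x=\sum_{J\in\cA}x_J^T\Sigma_J^{-1}x_J,\qquad \Delta=n\mu^T\PO\mu .
\]
Fix $q\ge4$ and $K\ge E|Z|^q$, where $Z\sim N(0,1)$, so that normal data are allowed. Put
\[
w_0=K^{-2/(q-2)}\le1/3,\qquad \gamma_0=-\log(1-w_0).
\]
Under the moment bound, $w_0$ is the least possible probability that a covariate differs from its mean.

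\subsection{Extrapolated pairwise Hotelling's test statistic}

A \emph{weight} of order $m$ is a function $a:\{0,1\}^m\to\mathbb R$ with $a(0,\dots,0)=1$. Let $E_w$ denote expectation when its arguments are independent Bernoulli$(w)$ variables. The bias and variance exponents of $a$ are
\[
\beta(a)=-\frac1m\log\max_{w_0\le w\le1}|E_wa|,\qquad
\nu(a)=-\frac1m\log\max_{w_0\le w\le1}E_wa^2 .
\]
Taking suprema over weights of all orders, define for $\gamma\in[0,\infty]$
\begin{equation}\label{omega}
\omega(\gamma)=\sup_a\min\Big\{\beta(a),\frac{\gamma+\nu(a)}2\Big\},\qquad
\gamma^*=\sup_a\min\Big\{2\Big(1-\frac1q\Big)\beta(a),\,(q-1)\nu(a)\Big\}.
\end{equation}
A weight is \emph{regular} if $|E_wa|\le1$ for all $w\in[0,1]$.

Fix a regular weight $a$ of order $m$ and a truncation level $B$. The first $n_0=\lceil\sqrt n\,\rceil$ observations form a pilot sample. From the others, form $k=\lfloor(n-n_0)/m\rfloor$ groups $I_1,\dots,I_k$ of size $m$, with union $I$. For $J\in\cA$, let
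\[
S_J=\frac1{n_0}\sum_{s\le n_0}X_{s,J}X_{s,J}^T,\qquad
W_J=\{S_J+n^{-1}\operatorname{diag}(S_J)\}^{-1},\qquad
|x|_J=\max_{j\in J}\frac{|x_j|}{\hat\sigma_j},
\]
where the $\hat\sigma_j^2$ are the diagonal entries of $S_J$. If one of them vanishes, the contribution of $J$ to each statistic below is defined to be zero.

Call $X_s$ \emph{small} for $J$ if $|X_s|_J\le n^2$, and \emph{large} if $|X_s|_J>n^4$. If every observation in $I_g$ is small or large, let $a_{J,g}$ be the value of $a$ at the $m$ indicators of being large. Otherwise let $a_{J,g}=0$. With $\psi_J(x)=x_J1\{|x|_J\le B\}$, and with ``ave'' denoting an average, our statistic is
\begin{equation}\label{T1}
T_1=\sum_{J\in\cA}h_J,\qquad
h_J=n\ave_{s\ne t\in I}\Big\{\psi_J(X_s)^TW_J\psi_J(X_t)\prod_{g:\,s,t\notin I_g}a_{J,g}\Big\}.
\end{equation}
For a typical $J$, all observations are small and the product equals one. Then $h_J$ is $n$ times a PHT term, with $\Sigma_J$ estimated from the pilot sample.

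To estimate $\tr(\Lambda^2)$, let $\psi_J^0(x)=x_J1\{|x|_J\le n^2\}$ and take $\lfloor km/4\rfloor$ disjoint quadruples $(s,s',t,t')$ from $I$. Let $\hat V$ be the average over these quadruples of $\zeta^2$, where
\[
\zeta=\frac12\sum_{J\in\cA}\{\psi^0_J(X_s)-\psi^0_J(X_{s'})\}^TW_J\{\psi^0_J(X_t)-\psi^0_J(X_{t'})\}.
\]
The test rejects $H_0$ when $T_1>z_\alpha(2\hat V)^{1/2}$. It does not depend on the units of the covariates.

\subsection{Asymptotic results}

Let $\rho(s)$ be the largest correlation between square-integrable functions of $X_J$ and of $X_{J'}$, over index sets of size at most two with $\min_{i\in J,j\in J'}|i-j|\ge s$. For fixed constants $K_0,K_1\ge1$, $K_2\ge K$ and $\varpi_0>0$, we use the following conditions.
\begin{itemize}
\item[(D1)] All $\sigma_{jj}$ are positive, and the eigenvalues of the correlation matrix lie in $[1/K_1,K_1]$.
\item[(D2)] $\rho(s)\le\varpi_0e^{-s}$ for $s\ge1$.
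\item[(D3)] Each index belongs to at least one and at most $K_0$ members of $\cA$.
\item[(D4)] $E|X^{(j)}-\mu_j|^q\le K\sigma_{jj}^{q/2}$ for all $j$. Also, $\Var(\xi^TM\xi)\le K_2\tr(M^2)$ for every symmetric matrix $M$, where $\xi=\Sigma^{-1/2}(X-\mu)$.
\item[(D5)] $\mu_j^2\le K_1\sigma_{jj}/\sqrt n$ for all $j$.
\end{itemize}
With suitable constants and $q=4m_0+2$, these follow from the linear model and conditions (C1)--(C5) of Hu et al.\ (2020). We have dropped their inverse moments, their bounds on the variances and their upper bound on $\Delta$.

Let $\cP$ be the class of distributions satisfying (D1)--(D5), and fix $\alpha\in(0,1)$. The maximin power and the minimax separation are
\[
\Pi(r)=\sup_\varphi\inf_{F\in\cP:\,\Delta\ge r}E_F\varphi,\qquad r^*=\inf\{r:\Pi(r)\ge(1+\alpha)/2\}.
\]
Here $\varphi$ ranges over all tests of level $\alpha$ on $\{F\in\cP:\mu=0\}$. Define $\Pi_{\rm SNR}(c)$ in the same way, with the constraint $\Delta\ge c\sqrt{2\tr(\Lambda^2)}$. All limits are taken as $n,p\to\infty$.

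\begin{thm}\label{lower}
Assume that $p/n\to\infty$, and let
\[
r_n=p\,n^{-4}\exp\{-(1-1/q)\,n\,\omega(n^{-1}\log p)\}.
\]
Then $\Pi(r_n)\to\alpha$. This remains true if $\cP$ is restricted to independent covariates.
\end{thm}

The proof is in Appendix B.1. For scale-invariant tests, rescaling the distributions in the proof shows that the bound already holds with $\Sigma=I_p$. These distributions are discrete, but atoms are not essential. Adding a little independent normal noise preserves the moment conditions and cannot make testing easier.

\begin{thm}\label{upper}
Assume that $(\log p)/n\to\gamma\in[0,\infty]$. Let $a$ be a regular weight with $\omega_a=\min\{\beta(a),(\gamma+\nu(a))/2\}>0$, and take $B=\exp\{n\omega_a/(2q)\}$. Then the following hold uniformly over $\cP$.
\begin{description}
\item[$(i)$] $E(T_1-\Delta)^2\le O(p)+o(\Delta^2)+p^2\exp\{-2(1-1/q)n\omega_a+o(n)\}$.
\item[$(ii)$] If $(1-1/q)\omega_a>\gamma/2$, then $\hat V/\tr(\Lambda^2)\to1$ in probability, and
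\[
P\{T_1>z_\alpha(2\hat V)^{1/2}\}=\Phi\Big(-z_\alpha+\frac{\Delta}{\sqrt{2\tr(\Lambda^2)}}\Big)+o(1).
\]
\end{description}
A weight satisfying the condition in $(ii)$ exists whenever $\gamma<\gamma^*$.
\end{thm}

The proof is in Appendix B.2. Suppose now that $\cA$ is unknown and is defined, as for PHT, by comparing the absolute Kendall's tau coefficients $\tau_{ij}$ with a threshold $\tau_0$. Suppose also that $|\tau_{ij}-\tau_0|\ge\epsilon_0$ for all $i\ne j$. By the inequality of Hoeffding (1963) for $U$-statistics, screening fails to recover $\cA$ with probability at most $p^2\exp(-\lfloor n/2\rfloor\epsilon_0^2/2)$. Hence $(ii)$ also holds for the screened family if $\gamma<\epsilon_0^2/8$. By Lemma \ref{L1}$(v)$ below, this covers every $\gamma<\gamma^*$ once $K$ is large enough.

The two theorems match, and together they give (\ref{rate}).

\begin{thm}\label{main}
Assume that $(\log p)/n\to\gamma\in[0,\infty]$. Then, for the class $\cP$,
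\[
\frac1n\log\frac{r^*}p\longrightarrow-\min\Big\{\frac\gamma2,\ \Big(1-\frac1q\Big)\omega(\gamma)\Big\}.
\]
Moreover, for every $c>0$,
\[
\Pi_{\rm SNR}(c)\longrightarrow
\begin{cases}\Phi(-z_\alpha+c),&\gamma<\gamma^*,\\ \alpha,&\gamma>\gamma^*.\end{cases}
\]
\end{thm}

The proof is in Appendix B.3. The next lemma, proved in Appendix B.4, describes $\omega$ and $\gamma^*$.

\begin{lemma}\label{L1}
The quantities in (\ref{omega}) have the following properties.
\begin{description}
\item[$(i)$] Both suprema may be restricted to regular weights. The function $\omega$ is nondecreasing and continuous on $[0,\infty]$. The difference $(1-1/q)\omega(\gamma)-\gamma/2$ is positive for $\gamma<\gamma^*$ and negative for $\gamma>\gamma^*$.
\item[$(ii)$] For $\gamma\le\gamma_0$, $\omega(\gamma)=(\gamma+\gamma_0)/2$.
\item[$(iii)$] For $\gamma\ge2\log\{4/(1-w_0)\}$, $\omega(\gamma)$ equals $\omega_\infty=\log\{(1+\sqrt{w_0})/(1-\sqrt{w_0})\}$.
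\item[$(iv)$] For $\gamma\ge\gamma_0$, $\frac14\sqrt{w_0\min(\gamma,1)}\le\omega(\gamma)\le5\sqrt{w_0\min(\gamma,1)}$.
\item[$(v)$] $2(1-1/q)\gamma_0<\gamma^*\le(q-1)\gamma_0$.
\end{description}
\end{lemma}

Thus a kurtosis bound $K$, for which $w_0=1/K$, gives three regimes. Up to $\log p=n\gamma^*\asymp n/K$, the normal-theory power is attained. From there to $\log p\asymp n$, we have $\log(p/r^*)\asymp\sqrt{n(\log p)/K}$. For larger $p$, more covariates no longer help on the exponential scale, and
\[
r^*=p\,\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^{3n/4+o(n)} .
\]
A nonnegative weight has $\beta(a)\le\gamma_0$. The strict inequality in $(v)$ is therefore due to negative weights.

\section{Two-Sample Test}

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples with means $\mu^X$ and $\mu^Y$ and a common covariance matrix $\Sigma$. We test whether $\delta=\mu^X-\mu^Y$ vanishes. The populations may differ in other respects under the null hypothesis. Put $N=n_1+n_2$ and $\tilde n=n_1n_2/N$, and assume that $n_1/N\to\varphi_0\in(0,1)$.

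\subsection{Extrapolated pairwise Hotelling's test statistic}

Use $N$ in place of $n$ in the pilot size, in $W_J$, in $B$ and in the thresholds. Take the pilot sample and the quadruples for $\hat V$ from the first sample, and form groups of size $m$ within each sample. Let
\[
T_2=\tilde n\sum_{J\in\cA}\ave_{s\ne t,\ s'\ne t'}\Big[\{\psi_J(X_s)-\psi_J(Y_{s'})\}^TW_J\{\psi_J(X_t)-\psi_J(Y_{t'})\}\prod_ga_{J,g}\Big].
\]
The average is over grouped observations. The product is over the groups, in both samples, that contain none of the four displayed observations.

\subsection{Asymptotic results}

We assume that each population satisfies (D1)--(D5) with $N$ in place of $n$. In particular, both mean vectors have small standardized entries, as in condition (C5$'$) of Hu et al.\ (2020). Define $\Pi$, $\Pi_{\rm SNR}$ and $r^*$ as before, with $\Delta=\tilde n\delta^T\PO\delta$.

\begin{thm}\label{two}
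Under these assumptions, Theorems \ref{lower}--\ref{main} hold with $n$ replaced by $N$ and $T_1$ by $T_2$, and with the same $\omega$ and $\gamma^*$.
\end{thm}

The proof is in Appendix C.

\section{An Example}

Take $q=4$ and $K=3$, so that no covariate has larger kurtosis than a normal variable. Then $w_0=1/3$ and $e^{\gamma_0}=3/2$.

Independent covariates equal to $0,1,-1$ with probabilities $\frac23,\frac16,\frac16$ belong to $\cP$. If $p(2/3)^n\to\infty$, then with probability tending to one some covariate vanishes throughout the sample, and the PHT statistic is undefined. With nonnegative weights, the condition of Theorem \ref{upper}$(ii)$ can be met only for $e^\gamma<(3/2)^{3/2}\approx1.84$.

Now take $m=6$. Let $a$ equal $1$ at the origin, $-0.29$ when exactly one argument is $1$, and $0$ otherwise. Then
\[
E_wa=(1-w)^5(1-2.74w),\qquad E_wa^2=(1-w)^5(1-0.4954w).
\]
The first function decreases from $1$ to its minimum $-0.01203\ldots$ at $w=7.74/16.44$, and then increases to $0$. At $w=1/3$ it equals $0.01141\ldots$. So $a$ is regular, and $|E_wa|<3^{-4}$ on $[1/3,1]$. The second function is decreasing and equals $0.1099\ldots<3^{-2}$ at $w=1/3$. Hence $\frac32\beta(a)>\log3$ and $3\nu(a)>\log3$. With Lemma \ref{L1}$(v)$, this gives
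\[
3<e^{\gamma^*}\le27/8 .
\]
This explicit test thus attains (\ref{power}) at $p=3^n$, whereas no test does at $p=3.4^n$. For $p\ge36^n$, Lemma \ref{L1}$(iii)$ gives $r^*=p(2-\sqrt3)^{3n/4+o(n)}$.

\section{Conclusion}

Under (D1)--(D5), the pairwise Hotelling power function extends from polynomial dimensions to $p=e^{\gamma n}$ for every $\gamma<\gamma^*$, with no inverse moment condition. For $\gamma>\gamma^*$, every test needs some further assumption, and (\ref{rate}) gives the cost of having none.

Several questions remain. We have a variational formula for $\gamma^*$ but no closed form, and we do not determine the power at $\gamma=\gamma^*$. When $\gamma\ge\epsilon_0^2/8$, our upper bound requires the pairs to be given. Finally, the tuning constants were chosen for the proofs, and we have not studied finite-sample performance.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
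\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. (2015). Two-sample Behrens--Fisher problem for high-dimensional data. \emph{Statist. Sinica} 25, 1297--1312.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
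\item Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Hu, Z., Tong, T. and Genton, M. G. (2020). A pairwise Hotelling method for testing high-dimensional mean vectors. arXiv:2003.04636. Published in \emph{Statist. Sinica} 34 (2024), 229--256. We refer to the arXiv version.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kock, A. B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.
\item Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. \emph{J. Statist. Plann. Inference} 143, 929--943.
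\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. \emph{J. Multivariate Anal.} 99, 386--402.
\item Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 100--113.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\end{description}}

\appendix
\section{Some preliminary results}

Positive constants $c,C$ and all order terms may depend on the constants in (D1)--(D5) and on the weight $a$. They are uniform in $F\in\cP$ and $J\in\cA$. Since $T_1$, $\hat V$, $\Delta$, $\tr(\Lambda^2)$ and $\cP$ are unchanged by rescaling the covariates, we take $\sigma_{jj}=1$ here and in Appendix B.2. Then
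\begin{equation}\label{basic}
cI\preceq\Lambda\preceq CI,\qquad |\cA|\le K_0p,\qquad \sum_{J\in\cA}n\|\mu_J\|^2\le K_1\Delta,\qquad E\|X_J\|^q\le C.
\end{equation}

\begin{lemma}\label{mix}
If each $z_J$ is a square-integrable function of $(X_{s,J})_{s\le n}$, then $\Var(\sum_Jz_J)\le C\sum_JEz_J^2$.
\end{lemma}

\begin{proof}
For independent pairs $(U_s,V_s)$, the maximal correlation between $(U_s)_s$ and $(V_s)_s$ is the largest of the individual maximal correlations (Witsenhausen, 1975). So $z_J$ and $z_{J'}$ have absolute correlation at most $\rho(d)$ when $J$ and $J'$ are at distance $d\ge1$. By (D3), at most $4K_0$ sets $J'$ lie at any given distance $d\ge0$ from $J$. Summing over $d$ with (D2) gives the claim.
\end{proof}

\begin{lemma}\label{clt}
Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent, with mean zero and identity covariance matrix, and satisfying the variance bound in (D4). Let $c_{st}=c_{ts}$ satisfy $|c_{st}|\le C/n$ and $\sum_{s\ne t}c_{st}^2\to1$. Then $E(\xi_s^T\Lambda\xi_t)^4\le Cp^2$ for $s\ne t$, and
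\[
\sum_{s\ne t}c_{st}\,\xi_s^T\Lambda\xi_t\Big/\sqrt{2\tr(\Lambda^2)}\stackrel{D}{\longrightarrow}N(0,1).
\]
\end{lemma}

\begin{proof}
The variance bound with $M=yy^T$ gives $E(y^T\xi_s)^4\le C\|y\|^4$. With $M=\Lambda^2$, it gives $E\|\Lambda\xi_t\|^4\le Cp^2$. The first claim follows.

Put $U_{st}=2c_{st}\xi_s^T\Lambda\xi_t$, which has conditional mean zero given either argument. By de Jong (1987, Proposition 3.2), the standardized sum $\sum_{s<t}U_{st}$ is asymptotically normal if the sums of $EU_{st}^4$, of $EU_{st}^2U_{su}^2$ and of $EU_{st}U_{tu}U_{uv}U_{vs}$ over distinct indices are of smaller order than its squared variance. That squared variance has order $p^2$. The three sums are $O(p^2/n^2)$, $O(p^2/n)$ and $O\{\tr(\Lambda^4)\}=O(p)$.
\end{proof}

Fix $J\in\cA$. Let $E_*$ denote expectation given the pilot sample, and let $X$ be an observation outside that sample. Put $\hat\sigma=\min_{j\in J}\hat\sigma_j$ and $\cG=\{\lambda_{\min}(S_J)\ge1/(2K_1)\}$, and write $\beta=\beta(a)$ and $\nu=\nu(a)$.

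\begin{lemma}\label{pilot}
For a regular weight $a$, the following hold, with $(ii)$--$(iv)$ on the event $\hat\sigma>0$.
\begin{description}
\item[$(i)$] $P(\cG^c)\le Ce^{-c\sqrt n}$ and $E(\|W_J-\Sigma_J^{-1}\|^21_{\cG})=o(1)$. On $\cG$, we have $\hat\sigma\ge c$ and $\|W_J\|\le C$, and both $E_*a_{J,g}$ and $E_*a_{J,g}^2$ are $1+O(n^{-4})$.
\item[$(ii)$] $\|W_J\|\le n/\hat\sigma^2$ and $|\psi_J(x)^TW_J\psi_J(y)|\le2nB^2$. Also,
\[
\|E_*\psi_J(X)-\mu_J\|\le C(B\hat\sigma)^{1-q},\qquad E_*\|\psi_J(X)-X_J\|^2\le C(B\hat\sigma)^{2-q}.
\]
\item[$(iii)$] $|E_*a_{J,g}|\le1$. If $\hat\sigma\le n^{-5}$, then $|E_*a_{J,g}|\le e^{-m\beta}+o(1)$.
\item[$(iv)$] $E_*a_{J,g}^2\le1+Cn^{-2}$ if $\hat\sigma>n^{-3}$, and $E_*a_{J,g}^2\le e^{-m\nu}+o(1)$ otherwise.
\end{description}
\end{lemma}

\begin{proof}
For $(i)$, choose a constant $M$ with $E\|X_J\|^21\{\|X_J\|>M\}\le1/(4K_1)$. Deleting the terms with $\|X_{s,J}\|>M$ can only decrease $S_J$. The resulting average has bounded terms and expectation at least $3I/(4K_1)$, so Hoeffding's inequality, applied to its entries, bounds $P(\cG^c)$. On $\cG$ we have $\hat\sigma\ge c$, $\|W_J\|\le C$ and $\|W_J-\Sigma_J^{-1}\|\le C\|W_J^{-1}-\Sigma_J\|$. The last norm tends to zero in mean square by (D4) and (D5). Finally, on $\cG$ an observation fails to be small with conditional probability $O(n^{-4})$.

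Part $(ii)$ follows from $W_J\preceq n\operatorname{diag}(S_J)^{-1}$, from (\ref{basic}), and from the fact that $|x|_J>B$ implies $\|x_J\|>B\hat\sigma$.

For the rest, H\"older's inequality gives $1-\eta^2\le K^{2/q}P(|X^{(j)}-\mu_j|>\eta)^{1-2/q}$. Taking $\eta=n^{-1}+|\mu_j|=o(1)$, we obtain
\begin{equation}\label{ball}
P(|X^{(j)}|>1/n)\ge w_0-o(1).
\end{equation}
Let $x$ and $y$ be the conditional probabilities that $X$ is small and large. If $x+y=0$, then $a_{J,g}=0$. Otherwise,
\[
E_*a_{J,g}=(x+y)^mE_{w}a,\qquad w=y/(x+y)\ge y .
\]
Regularity gives $|E_*a_{J,g}|\le1$. If $\hat\sigma\le n^{-5}$, then $y\ge w_0-o(1)$ by (\ref{ball}), and $(iii)$ follows from the continuity of the fixed polynomial $E_wa$.

If $\hat\sigma>n^{-3}$, then $y\le Cn^{-2}$. Since $a_{J,g}\in\{0,1\}$ unless the group has a large observation, the first bound in $(iv)$ follows. If $\hat\sigma\le n^{-3}$, then $1-x\ge w_0-o(1)$ by (\ref{ball}). Moreover, $a_{J,g}^2$ is at most the value of $a^2$ at the indicators of not being small. Hence $E_*a_{J,g}^2\le E_{1-x}a^2\le e^{-m\nu}+o(1)$.
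\end{proof}

\section{Proofs of Theorems 2.1--2.3 and Lemma 1}

\subsection{Proof of Theorem \ref{lower}}

Put $\varepsilon=\exp\{-n\omega(n^{-1}\log p)\}\le1$. Write $\delta_x$ for a point mass, $H_x=(\delta_x+\delta_{-x})/2$, and $G^n$ for the $n$-fold product of a law $G$ on $\mathbb R$. We construct two nearly identical mixture laws for the $n$ observations of one covariate. We use twice the following consequence of the separation theorem: a vector $y\in\mathbb R^d$ lies in a compact convex set $\mathcal C$ if $y^Tz\le\max_{x\in\mathcal C}x^Tz$ for all $z$.

\medskip\noindent{\bf Part I: The dual of the extremal problem.}
Let $b_w\in\mathbb R^{n+1}$ be the vector of Binomial$(n,w)$ probabilities. Let $\pi$ be the average of $b_w$ over the $n+1$ points $w=\max(w_0,j/n)$, $j=0,\dots,n$. Then $\pi_j>0$, and $b_w(j)\le(n+1)\pi_j$ for all $w\in[w_0,1]$.

A vector $z\in\mathbb R^{n+1}$ with $z_0\ne0$ defines a weight of order $n$, equal to $z_j/z_0$ at the points with $j$ ones. Therefore (\ref{omega}) gives, for every $z$,
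\[
\varepsilon|z_0|\le\max_{w_0\le w\le1}|b_w^Tz|+\Big(\frac{n+1}p\sum_j\pi_jz_j^2\Big)^{1/2}.
\]
The right side is the support function of the sum of an ellipsoid and the convex hull of $\{\pm b_w:w_0\le w\le1\}$. Hence there are finitely many $w_i\in[w_0,1]$, reals $\lambda_i$ and a vector $f$ such that
\begin{equation}\label{dual}
\varepsilon b_0=\sum_{i\ge1}\lambda_ib_{w_i}+f,\qquad \sum_{i\ge1}|\lambda_i|\le1,\qquad \sum_j\frac{f_j^2}{\pi_j}\le\frac{n+1}p .
\end{equation}

\medskip\noindent{\bf Part II: A mean carried by rare observations.}
Let $u=\sqrt\varepsilon/(2n^2)$ and $L=u^{-1/q}$. For $v\in[0,1]$, define
\[
G_v^\pm=(1-v)H_1+v\delta_{\pm L},\qquad G_v^0=(1-v)H_1+vH_L,
\]
\[
\Psi(v)=\tfrac12(G_v^+)^n+\tfrac12(G_v^-)^n-(G_v^0)^n .
\]
The laws $G_u^\pm$ and $G_u^0$ have means $\pm u^{1-1/q}$ and $0$. Their variances tend to $1$, and their $q$th absolute central moments tend to $2<K$.

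The mass of $\Psi(v)$ at each point is a polynomial $g(v)$ of degree at most $n$, with $g(0)=g'(0)=0$. For every such polynomial, Markov's inequality $\|g'\|_\infty\le2n^2\|g\|_\infty$ on $[0,1]$, used twice, gives
\[
|g(u)|\le2n^4u^2\|g\|_\infty=(\varepsilon/2)\|g\|_\infty .
\]
So, on this space of polynomials, evaluation at $u$ is a finite combination of evaluations on $[0,1]$, with coefficients of total absolute value at most $\varepsilon/2$. Applying this to $\Psi$ and expanding, we obtain finitely many finitely supported laws $G_l$ with
\begin{equation}\label{cheap}
\Psi(u)=\varepsilon\sum_lc_lG_l^n,\qquad \sum_l|c_l|\le1,\qquad \sum_lc_l=0 .
\end{equation}
The $G_l$ need not have mean zero or satisfy the moment bound.

\medskip\noindent{\bf Part III: Hiding the $G_l$ below a larger scale.}
For $D>0$, let $F_{l,w}=(1-w)G_l+wH_D$. Let $\mathcal K_l(j,\cdot)$ be the law on $\mathbb R^n$ obtained by choosing $j$ positions uniformly at random, filling them independently from $H_D$, and filling the others independently from $G_l$. Then $b_w\mathcal K_l=F_{l,w}^n$ and $b_0\mathcal K_l=G_l^n$. By (\ref{dual}) and (\ref{cheap}),
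\[
\Psi(u)=U_+-U_-+R,\qquad U_\pm=\sum_{l,i}(c_l\lambda_i)_\pm F_{l,w_i}^n,\qquad R=\sum_lc_l\,f\mathcal K_l .
\]
Since $\sum_lc_l=0$, the measures $U_+$ and $U_-$ have the same mass, which is at most $1/2$. Let $Q=\sum_l|c_l|\,\pi\mathcal K_l$. This is a nonnegative combination of laws $F_{l,w}^n$ with $w\ge w_0$, and its mass is at most $1$. For $n\ge3$, choose $c_*\ge0$ so that
\begin{align*}
M_1&=n^{-1}\{\tfrac12(G_u^+)^n+\tfrac12(G_u^-)^n+U_-\}+\tfrac12Q+c_*H_1^n,\\
M_0&=n^{-1}\{(G_u^0)^n+U_+\}+\tfrac12Q+c_*H_1^n
\end{align*}
are probability measures. Then $M_1-M_0=R/n$. By the Cauchy--Schwarz inequality,
\[
R(x)^2\le Q(x)\sum_{l,j}|c_l|\frac{f_j^2}{\pi_j}\mathcal K_l(j,x).
\]
Since $M_0\ge Q/2$, it follows that $\chi^2(M_1\|M_0)\le2(n+1)/(n^2p)$. Hence
\begin{equation}\label{chi}
\chi^2(M_1^{\otimes p}\|M_0^{\otimes p})\le\exp\{2(n+1)/n^2\}-1\to0,
\end{equation}
whatever the value of $D$.

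\medskip\noindent{\bf Part IV: The priors.}
Only finitely many pairs $(l,w)$ occur, and they do not depend on $D$. For each pair, choose $w'\in(w_0,1]$ with $|w'-w|\le1/(2n^2p)$. With $m_l$ the mean of $G_l$, replace $F_{l,w}$ by
\[
F'_{l,w}=(1-w')G_l+w'H_D+\frac{(1-w')m_l}{2D}(\delta_{-D}-\delta_D).
\]
This has mean zero. As $D\to\infty$ with $n$ and $p$ fixed, it becomes a probability measure whose standardized $q$th absolute moment tends to $(w')^{1-q/2}<K$. So, for $D$ large, every $F'_{l,w}$ satisfies the moment bound and lies within total variation distance $1/(n^2p)$ of $F_{l,w}$. The replacement changes $M_0^{\otimes p}$ and $M_1^{\otimes p}$ by at most $1/n$ in total variation.

The modified $M_0$ and $M_1$ are mixtures of $n$-fold products, and so each defines a prior on univariate laws. Draw the laws of $p$ independent covariates independently from one of these priors. For large $n$, the resulting distribution is in $\cP$. Indeed, (D1), (D2), (D5) and the moment bound hold by construction, and
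\[
\Var(\xi^TM\xi)=\sum_jM_{jj}^2(E\xi_j^4-1)+2\sum_{i\ne j}M_{ij}^2\le K\tr(M^2).
\]
Under the prior for $M_0$, we have $\mu=0$. Under the prior for $M_1$, the number of covariates with law $G_u^\pm$ is Binomial$(p,1/n)$, and it exceeds $p/(2n)$ with probability tending to one. On that event,
\begin{equation}\label{signal}
\Delta\ge n\sum_j\frac{\mu_j^2}{\sigma_{jj}}\ge\frac p3\Big(\frac{\varepsilon}{4n^4}\Big)^{1-1/q}\ge\frac{n^{4/q}}{12}\,r_n .
\end{equation}
By (\ref{chi}), every test of level $\alpha$ has average power at most $\alpha+o(1)$ under this prior. Thus $\Pi(r_n)\le\alpha+o(1)$, and the constant test gives $\Pi(r_n)\ge\alpha$. \hfill$\Box$

\subsection{Proof of Theorem \ref{upper}}

Let $h_J^\circ=n\ave_{s\ne t\in I}X_{s,J}^T\Sigma_J^{-1}X_{t,J}$ and $T^\circ=\sum_Jh_J^\circ$. We compare $h_J$ with $h_J^\circ$ by means of Lemma \ref{pilot}. Given the pilot sample, the product in (\ref{T1}) is independent of $(X_s,X_t)$, and it has $n/m-O(\sqrt n)$ independent factors.

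\medskip\noindent{\bf Part I: The bias.}
With $d=E_*\psi_J(X)$, we have $E_*h_J=n\,(d^TW_Jd)\,\bar a$, where $\bar a$ is the average conditional mean of the products. We distinguish three events.
\begin{itemize}
\item On $\cG$, $\bar a=1+O(n^{-3})$. Using $2\|\mu_J\|\|d-\mu_J\|\le n^{-1}\|\mu_J\|^2+n\|d-\mu_J\|^2$, we get
\[
|E_*h_J-Eh_J^\circ|\le Cn\|\mu_J\|^2(\|W_J-\Sigma_J^{-1}\|+n^{-1})+Cn^2B^{2-2q}.
\]
\item On $\cG^c\cap\{\hat\sigma>n^{-5}\}$, $|\bar a|\le1$, so that $|E_*h_J|\le n^C(\|\mu_J\|^2+B^{2-2q})$.
\item On $\{\hat\sigma\le n^{-5}\}$, parts $(ii)$ and $(iii)$ give $|E_*h_J|\le B^2e^{-n\beta+o(n)}$.
\end{itemize}
Since $n^CP(\cG^c)\to0$, it follows that
\begin{equation}\label{bias}
|E(h_J-h_J^\circ)|\le o(n\|\mu_J\|^2)+e^{o(n)}(B^{2-2q}+B^2e^{-n\beta}).
\end{equation}

\medskip\noindent{\bf Part II: The second moment.}
Let $h'_J$ be $h_J^\circ$ with $W_J$ in place of $\Sigma_J^{-1}$. On $\cG$, each product satisfies $E_*(\prod_g a_{J,g}-1)^2=O(n^{-3})$. Bounding the square of an average by the average of the squares, we get
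\[
E_*(h_J-h_J')^2\le Cn^2(n^{-3}+B^{2-q})=o(1).
\]
The mean and variance formulas for a $U$-statistic give
\[
E_*(h'_J-h_J^\circ)^2\le C\|W_J-\Sigma_J^{-1}\|^2(1+n^2\|\mu_J\|^4).
\]
Off $\cG$, we use $E_*(h_J^\circ)^2\le Cn^2$. By parts $(ii)$ and $(iv)$ of Lemma \ref{pilot}, $E_*h_J^2\le n^C$ if $\hat\sigma>n^{-3}$, and $E_*h_J^2\le B^4e^{-n\nu+o(n)}$ otherwise. Therefore
\begin{equation}\label{second}
E(h_J-h_J^\circ)^2\le o(1+n^2\|\mu_J\|^4)+B^4e^{-n\nu+o(n)}.
\end{equation}

\medskip\noindent{\bf Part III: Proof of $(i)$.}
By (\ref{basic}), (\ref{bias}), (\ref{second}) and Lemma \ref{mix},
\[
E(T_1-T^\circ)^2\le o(p+\Delta^2)+e^{o(n)}p^2B^4\big(B^{-4q}+e^{-2n\beta}+p^{-1}e^{-n\nu}\big).
\]
Each of the three terms in the last parentheses is at most $e^{-2n\omega_a+o(n)}$, and $B^4=e^{2n\omega_a/q}$. Hence
\begin{equation}\label{approx}
E(T_1-T^\circ)^2\le o(p+\Delta^2)+p^2e^{-2(1-1/q)n\omega_a+o(n)} .
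\end{equation}
With $\xi_s=\Sigma^{-1/2}(X_s-\mu)$, we have
\begin{equation}\label{hoeff}
T^\circ=\Delta+2n\ave_{s\in I}\mu^T\PO(X_s-\mu)+n\ave_{s\ne t\in I}\xi_s^T\Lambda\xi_t .
\end{equation}
The last two terms have mean zero. Their variances are $O(\Delta)=o(p+\Delta^2)$ and $O(p)$, respectively. This proves $(i)$.

\medskip\noindent{\bf Part IV: Proof of $(ii)$.}
For each quadruple, let $\zeta^\circ=\frac12(X_s-X_{s'})^T\PO(X_t-X_{t'})$. Then $\zeta-\zeta^\circ=\sum_Jz_J$, where $z_J$ depends only on the covariates in $J$, and $E_*z_J=0$. On $\cG$, Lemma \ref{pilot}$(ii)$ with $n^2$ in place of $B$ gives $E_*z_J^2\le C(\|W_J-\Sigma_J^{-1}\|^2+n^{4-2q})$. Off $\cG$, it gives $E_*z_J^2\le Cn^{10}$. So $Ez_J^2=o(1)$, and $E(\zeta-\zeta^\circ)^2=o(p)$ by Lemma \ref{mix}.

The variables $\zeta^\circ$ are independent, with $E(\zeta^\circ)^2=\tr(\Lambda^2)\asymp p$ and, by Lemma \ref{clt}, $E(\zeta^\circ)^4\le Cp^2$. Hence the average of the $(\zeta^\circ)^2$ is ratio consistent for $\tr(\Lambda^2)$. By the triangle inequality for root mean squares, so is $\hat V$.

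Under the condition of $(ii)$, the last term of (\ref{approx}) is $o(p)$. Take any sequence of distributions in $\cP$, and pass to a subsequence along which $\Delta/\sqrt{2\tr(\Lambda^2)}$ tends to some $c\in[0,\infty]$. If $c<\infty$, then (\ref{approx}), (\ref{hoeff}) and Lemma \ref{clt} show that $T_1/(2\hat V)^{1/2}$ converges in distribution to $N(c,1)$. If $c=\infty$, then $T_1/\Delta\to1$ in probability and the power tends to one. This proves $(ii)$. The last assertion of the theorem follows from Lemma \ref{L1}$(i)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

We first recall the classical normal bound (see Ingster and Suslina, 2003). Let $X\sim N(\mu,I_p)$. Then $\Lambda=\PO=\operatorname{diag}(d_j)$, where $d_j\in[1,K_0]$ counts the members of $\cA$ that contain $j$. Put $\sqrt n\mu_j=\pm\theta_j$ with independent fair signs, where $\theta_j^2=c\,d_j(2/\sum_id_i^2)^{1/2}$. These distributions are in $\cP$ for large $n$, and
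\[
\Delta=c\sqrt{2\tr(\Lambda^2)}\ge c\sqrt{2p}.
\]
The log likelihood ratio of the mixture against $\mu=0$ is $\sum_j\{\log\cosh(\theta_jZ_j)-\theta_j^2/2\}$, where $Z=\sqrt n\bar X$. Since $\max_j\theta_j\to0$ and $\sum_j\theta_j^4=2c^2$, it converges to $N(-c^2/2,c^2)$ under $H_0$. By the Neyman--Pearson lemma, the average power of any level $\alpha$ test is at most $\Phi(-z_\alpha+c)+o(1)$.

Taking $c$ small shows that $r^*\ge c\sqrt{2p}$ for large $n$. If $\gamma>0$, Theorem \ref{lower} also gives $r^*\ge r_n$ for large $n$. By the continuity of $\omega$, this proves the lower bound on the exponent.

For the upper bound, fix $\eta>0$ and a regular weight with $\omega_a>\max\{0,\omega(\gamma)-\eta\}$. Let
\[
r=e^{\eta n}\big\{\sqrt p+p\,e^{-(1-1/q)n\omega_a}\big\}.
\]
By Theorem \ref{upper}$(i)$ and Chebyshev's inequality, the test $1\{T_1>r/2\}$ has size tending to zero, and power tending to one uniformly on $\{\Delta\ge r\}$. Hence $r^*\le r$ for large $n$, and we let $\eta\to0$.

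If $\gamma<\gamma^*$, apply Theorem \ref{upper}$(ii)$ at a level $\alpha'<\alpha$ and let $\alpha'\to\alpha$. Together with the normal bound, this gives $\Pi_{\rm SNR}(c)\to\Phi(-z_\alpha+c)$. If $\gamma>\gamma^*$, then $r_n/\sqrt p\to\infty$ by Lemma \ref{L1}$(i)$. Since $\tr(\Lambda^2)\le Cp$, we have $\alpha\le\Pi_{\rm SNR}(c)\le\Pi(r_n)\to\alpha$. \hfill$\Box$

\subsection{Proof of Lemma \ref{L1}}

Write $f_a(w)=E_wa$. This is a polynomial of degree at most $m$ with $f_a(0)=1$. We use two classical facts about an interval $[x,y]\subset(0,\infty)$. The monic Chebyshev polynomial of degree $L$ for $[x,y]$ has all its roots in the interval, and its maximum modulus there is $2\{(y-x)/4\}^L$. When normalized to equal $1$ at $0$, it has maximum modulus
\[
1\Big/\cosh\Big(L\log\frac{\sqrt y+\sqrt x}{\sqrt y-\sqrt x}\Big),
\]
which is the least possible among polynomials of degree at most $L$ that equal $1$ at $0$.

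\medskip\noindent{\bf Proof of $(ii)$.}
Since $E_{w_0}a^2\ge(1-w_0)^m$, we always have $\nu(a)\le\gamma_0$. Thus $\omega(\gamma)\le(\gamma+\gamma_0)/2$ for every $\gamma$. The weight $a(x)=1-x$ has $\beta=\nu=\gamma_0$, which gives equality for $\gamma\le\gamma_0$.

\medskip\noindent{\bf Proof of $(iii)$.}
The extremal property gives $\beta(a)\le\omega_\infty$ for every $a$. Let $w_1,\dots,w_m$ be the Chebyshev roots for $[w_0,1]$, and take $a(x)=\prod_{i=1}^m(1-x_i/w_i)$. Then $\beta(a)\ge\omega_\infty-m^{-1}\log2$, and
\[
|a|\le\prod_{i=1}^mw_i^{-1}=\frac{\{4/(1-w_0)\}^m}{2\cosh(m\omega_\infty)} .
\]
So $\nu(a)/2\ge\omega_\infty-\log\{4/(1-w_0)\}$. Now let $m\to\infty$.

\medskip\noindent{\bf Proof of $(i)$.}
Given $a$, let $v$ maximize $|f_a|$ on $[0,1]$, so that $|f_a(v)|\ge1$. Define $a'(x)=Ea(x\vee Y)/f_a(v)$, where $Y$ has independent Bernoulli$(v)$ entries. With $w'=w+v-wv\ge w$, we have $E_wa'=f_a(w')/f_a(v)$ and $E_w(a')^2\le E_{w'}a^2$. Hence $a'$ is a regular weight with $\beta(a')\ge\beta(a)$ and $\nu(a')\ge\nu(a)$.

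By its definition, $\omega$ is nondecreasing and $\frac12$-Lipschitz, and by $(iii)$ it is constant near $\infty$. A weight satisfies $(1-1/q)\min\{\beta,(\gamma+\nu)/2\}>\gamma/2$ exactly when $\gamma<2(1-1/q)\beta$ and $\gamma<(q-1)\nu$. This gives the sign for $\gamma<\gamma^*$. Every weight has $2(1-1/q)\beta\le\gamma^*$ or $(q-1)\nu\le\gamma^*$. So, for finite $\gamma>\gamma^*$,
\[
(1-1/q)\omega(\gamma)\le\tfrac12\{(1-1/q)\gamma+\gamma^*/q\}<\gamma/2 .
\]
The case $\gamma=\infty$ is immediate.

\medskip\noindent{\bf Proof of the upper bound in $(iv)$.}
If $\gamma\ge1/2$, use $\omega(\gamma)\le\omega_\infty\le3\sqrt{w_0}$. If $\gamma_0\le\gamma\le\min(4w_0,1/2)$, use $\omega(\gamma)\le\gamma\le2\sqrt{w_0\gamma}$. It remains to treat $4w_0\le\gamma\le1/2$. For complex $z$, the Cauchy--Schwarz inequality gives
\[
|f_a(z)|^2\le E_\gamma a^2\,\Big(\frac{|z|^2}\gamma+\frac{|1-z|^2}{1-\gamma}\Big)^m\le e^{-m\nu}\Big\{1+\frac{|z-\gamma|^2}{\gamma(1-\gamma)}\Big\}^m .
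\]
Let $z(y)=(\gamma+w_0)/2-(\gamma-w_0)(y+1/y)/4$ and $\omega_a=\min\{\beta,(\gamma+\nu)/2\}$. On $|y|=1$, we have $z(y)\in[w_0,\gamma]$, so that $|f_a(z(y))|\le e^{-m\omega_a}$. On $|y|=3$, we have $|z(y)-\gamma|\le4\gamma/3$, so that
\[
|f_a(z(y))|\le e^{m(2\gamma-\nu/2)}\le e^{m(5\gamma/2-\omega_a)}.
\]
Moreover, $z(y_0)=0$ at $y_0=(\sqrt\gamma+\sqrt{w_0})/(\sqrt\gamma-\sqrt{w_0})\in(1,3]$, and convexity gives $\log y_0\le2\sqrt{w_0/\gamma}\,\log3$. By Hadamard's three circles theorem,
\[
0\le-\omega_a+\frac{5\gamma}2\,\frac{\log y_0}{\log3}\le-\omega_a+5\sqrt{w_0\gamma}.
\]

\medskip\noindent{\bf Proof of the lower bound in $(iv)$.}
Let $\ell=\min(\gamma,1)$. If $\ell<2w_0$, then $\omega(\gamma)\ge\gamma_0\ge w_0$ suffices. Otherwise we adapt the estimator of Wu and Yang (2019). Let $g(t)=\sum_jg_jt^j$ be the Chebyshev polynomial of degree $L$ for $[w_0,\ell]$, with $g(0)=1$. Its maximum modulus $b$ on this interval is at most $2\exp(-2L\sqrt{w_0/\ell})$, and its leading coefficient has modulus at most $b(8/\ell)^L$. Since its roots lie in $[w_0,\ell]$,
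\[
|g(t)|\le b(8t/\ell)^L\quad(t\ge\ell),\qquad \sum_j|g_j|\ell^j=g(-\ell)\le16^Lb .
\]
Let $m=\lceil8L/\ell\rceil$, and let $a$ equal $g_j/\binom mj$ at the points with $j$ ones. With $t=w/(1-w)\ge w$, we have $f_a(w)=g(t)/(1+t)^m$. Since $(1+t)^m\ge(1+8t/\ell)^L$, it follows that $|f_a|\le b$ on $[w_0,1]$. Since $\binom mj\ge(m/j)^j\ge\ell^{-j}$ for $1\le j\le L$, we also have $|a|\le16^Lb$. Letting $L\to\infty$ gives
\[
\beta(a)\ge\tfrac14\sqrt{w_0\ell}-o(1),\qquad \tfrac12\nu(a)\ge\tfrac14\sqrt{w_0\ell}-\tfrac18\ell\log16-o(1).
\]
The bound follows because $\frac18\ell\log16\le\gamma/2$.

\medskip\noindent{\bf Proof of $(v)$.}
The upper bound follows from $\nu\le\gamma_0$. For the lower bound, take $a(x)=(1-x_1/w_0)\prod_{i=2}^m(1-x_i)$. On $[w_0,1]$,
\[
|f_a(w)|=\frac{(w-w_0)(1-w)^{m-1}}{w_0}\le\frac{(1-w_0)^m}{mw_0},\qquad E_wa^2\le\frac{(1-w_0)^{m-1}}{w_0^2}.
\]
Thus $\beta(a)>\gamma_0$ when $m>1/w_0$, and $\nu(a)\to\gamma_0$ as $m\to\infty$. Since $q-1>2(1-1/q)$, the strict inequality follows for large $m$. \hfill$\Box$

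\section{Proof of Theorem 3.1}

\noindent{\bf Part I: The lower bounds.}
Given $N$ observations from a distribution in the one-sample class, let the first $n_1$ be the $X_s$, and let the negatives of the others be the $Y_t$. Both populations satisfy the conditions, with the same $\Sigma$, and $\delta=2\mu$. A two-sample test of level $\alpha$ thus yields a one-sample test of level $\alpha$. The signal strength is multiplied by $4\tilde n/N$, which is bounded away from zero and is absorbed by the factor $N^{4/q}$ in (\ref{signal}). This proves the analogue of Theorem \ref{lower}.

For the normal bound, take $\mu^X=n_2\delta/N$ and $\mu^Y=-n_1\delta/N$, with $\sqrt{\tilde n}\,\delta_j=\pm\theta_j$. The likelihood ratio is then the one in Appendix B.3, with $Z=\sqrt{\tilde n}(\bar X-\bar Y)$.

\medskip\noindent{\bf Part II: The upper bounds.}
Lemmas \ref{mix} and \ref{clt} do not require identical distributions. Lemma \ref{pilot}, with $N$ in place of $n$, applies to the observations and groups of either sample, because both populations have the same variances and satisfy (D4) and (D5).

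Let $h_J$ now be the $J$th term of $T_2$. Each product in it has $N/m-O(\sqrt N)$ factors, which, given the pilot sample, are independent of one another and of the four displayed observations. Hence
\[
E_*h_J=\tilde n\,(d^TW_Jd)\,\bar a,\qquad d=E_*\psi_J(X)-E_*\psi_J(Y),\qquad \|d-\delta_J\|\le C(B\hat\sigma)^{1-q}.
\]
The bilinear factor in $h_J$ is at most $8NB^2$ in absolute value. Define $h_J'$ by removing the truncation and the product, and define $h_J^\circ$ by also replacing $W_J$ with $\Sigma_J^{-1}$. These depend only on the differences $X_s-Y_{s'}$, so their means and variances involve $\mu^X$ and $\mu^Y$ only through $\delta$. Parts I and II of Appendix B.2 therefore give (\ref{bias}) and (\ref{second}) with $(n,\mu_J)$ replaced by $(N,\delta_J)$, and (\ref{approx}) follows.

Let $k_1\sim n_1$ and $k_2\sim n_2$ be the numbers of grouped observations, and let $\xi_s$ run over all of them after centering and multiplying by $\Sigma^{-1/2}$. In place of (\ref{hoeff}), $T^\circ$ is the sum of $\Delta$, a centered linear term with variance $O(\Delta)$, and $\sum_{s\ne t}c_{st}\xi_s^T\Lambda\xi_t$. Here $c_{st}=\tilde n/\{k_i(k_i-1)\}$ within sample $i$, and $c_{st}=-\tilde n/(k_1k_2)$ across the samples. Thus $|c_{st}|\le C/N$ and $\sum_{s\ne t}c_{st}^2\to1$, so Lemma \ref{clt} applies. The argument for $\hat V$ is unchanged. This proves the analogue of Theorem \ref{upper}, and the analogue of Theorem \ref{main} follows as in Appendix B.3. \hfill$\Box$

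\end{document}
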